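\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\newcommand{\bp}{\bm{p}}
\newcommand{\ph}{\hat{\bm{p}}}
\newcommand{\pt}{\tilde{\bm{p}}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bG}{\bm{\Gamma}}

\begin{document}

\begin{center}
\textbf{A Short Proof of the Conditional Information Identities for\\
Response-Adaptive Allocation Designs}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When treatments are allocated according to earlier responses, the treatment
sample sizes are random and depend on the success probabilities. Lane (2019)
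expressed the expected and observed information given these sample sizes in
terms of the conditional variance and bias of the usual maximum likelihood
estimate. The original proof evaluates the gradient and Hessian of the
log-likelihood of the sample sizes. This note shows that neither has to be
evaluated. Both are constant on the conditional sample space, so they disappear
when the score and its derivative are centered. The resulting proof takes a few
lines, is self-contained and covers the same designs. It also yields the moment
equation for the conditional maximum likelihood estimate. An example shows that
consistency of this estimate requires more than the conditions originally stated.
\end{abstract}

\section{Introduction}

In a response-adaptive allocation design, the outcomes of earlier subjects
influence the treatment given to the next one. The play the winner rule
[\citet{Zelen}] and its randomized version [\citet{WeiDurham}] are familiar
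examples. Adaptation leaves the form of the likelihood unchanged [\citet{Ford}],
but the treatment sample sizes are generally not ancillary. It therefore matters
whether the analysis conditions on them. \citet{Wei} compared the two analyses
for the randomized play the winner rule, and \citet{Marschner} studies the
division of information between the realized design and the outcomes in general
adaptive experiments.

For binary responses, Theorem 1 of \citet{Lane} gives exact formulas for the
conditional expected and observed information. It is the main theorem of that
paper, on which its comparison of conditional and unconditional information
rests. The proof changes measure to success probabilities $1/2$, differentiates
a likelihood ratio twice under the integral, and applies the quotient rule to
obtain the score and Hessian of the marginal likelihood of the sample sizes.
These are then subtracted from their joint counterparts.

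Two classical lines of work are close to this theorem. The first is the missing
information principle of \citet{Orchard} and \citet{Louis}. If the sample sizes
are regarded as observed and the success counts as missing, then the expected
information formula is their expression for missing information as a conditional
variance of the score, and Louis's identity supplies the marginal Hessian. The
second is the theory of exponential families. Conditioning on an event preserves
such a family, as \citet{Fithian} exploit in selective inference. One can
therefore pass to the log odds, compute two derivatives of the cumulant function,
and return to the success probabilities by the second order chain rule. That the
observed and expected information then differ by a term linear in the residual
of the sufficient statistic is well known [\citet{Efron}].

Each of these routes to the pair of formulas evaluates the first two derivatives
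of a normalizing constant. The proof given here leaves them unevaluated. It
writes the conditional score as a linear function of the success counts plus an
unspecified constant. Taking the variance removes the constant and gives the
first formula. Differentiating once and subtracting the mean removes it again
and gives the second. There is no change of measure, reparametrization or
marginal likelihood lemma. The only other ingredient is the usual information
equality [\citet{Bartlett}], whose one-line proof is included. The ingredients
are all classical, and the contribution is the shorter argument. Statements and
numbers from \citet{Lane} refer to the arXiv version of September 2019.

Section \ref{sec:pre} sets out the model. Section \ref{sec:info} states the
theorem and checks it on a small design. Section \ref{sec:inf} turns to the
conditional maximum likelihood estimate. The proofs are in the appendices.

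\section{Preliminaries}\label{sec:pre}

Subjects $i=1,\ldots,n$ each receive one of the treatments $k=1,\ldots,K$. Let
$T_{ik}$ indicate that subject $i$ receives treatment $k$, let $Y_i\in\{0,1\}$
be the response, and let $\mathscr{F}(i)$ be generated by the treatments and
responses of the first $i$ subjects. The vectors $\bN$ and $\bS$ have entries
$N_k=\sum_i T_{ik}$ and $S_k=\sum_i T_{ik}Y_i$, and their observed values are
$\bn$ and $\bs$. The parameter is $\bp=(p_1,\ldots,p_K)^T\in(0,1)^K$.

\begin{condition}\label{C}\mbox{}
\begin{enumerate}
\item Both $n$ and $K$ are fixed and finite.
\item $P_{\bp}\{Y_i=1\mid \mathscr{F}(i-1),\,T_{ik}=1\}=p_k$ for all $i$ and $k$.
\item The allocation probabilities $P_{\bp}\{T_{ik}=1\mid\mathscr{F}(i-1)\}$ are
the same for every $\bp$.
\end{enumerate}
\end{condition}
This is the model of parts 1--4 of Condition 2.1 in \citet{Lane}. It allows
deterministic rules, batches and delayed responses. Part 5 of that condition,
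continuity of expectations in $\bp$, need not be assumed.

The probability of a complete history is a product of $n$ allocation
probabilities and $n$ response probabilities. The first group is free of $\bp$,
and the product of the second depends on the history only through $(\bs,\bn)$.
Summing over the histories with these totals gives the standard factorization
\begin{equation}\label{eq:fact}
L_f(\bp;\bs,\bn)=P_{\bp}\{\bS=\bs,\bN=\bn\}
=w(\bs,\bn)\prod_{k=1}^K p_k^{s_k}(1-p_k)^{n_k-s_k},
\end{equation}
where $w\ge0$ does not involve $\bp$.

From now on $\bn$ is a value of $\bN$ that has positive probability and has
$n_k>0$ for all $k$. The set $\mathscr{S}=\{\bs:w(\bs,\bn)>0\}$ is finite, and
it is the support of $\bS$ given $\bN=\bn$ for every $\bp$. For
$\bs\in\mathscr{S}$, logarithmic differentiation of \eqref{eq:fact} gives
\begin{equation}\label{eq:score}
\frac{\partial}{\partial\bp}\log L_f=\Lambda(\bp)(\ph-\bp),\qquad
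\hat p_k=\frac{s_k}{n_k},\qquad
\Lambda(\bp)=\diag\left\{\frac{n_k}{p_k(1-p_k)}\right\}.
\end{equation}
Write $\dot\Lambda$ for the diagonal matrix with entries
$d\Lambda_{kk}/dp_k$.

\subsection{An Illustrative Example}

The play the winner (PW) rule has $K=2$. Here it starts with treatment 1, keeps
the current treatment after a success, and switches after a failure. It
satisfies Condition \ref{C}. Since the rule is deterministic, $w(\bs,\bn)$ is
the number of possible histories with totals $(\bs,\bn)$.

\section{Information}\label{sec:info}

\subsection{Unconditional Information}

Observed information means the negative Hessian of a log-likelihood at
$\bp=\ph$. It is defined when $\ph\in(0,1)^K$. By \eqref{eq:score}, the negative
Hessian of $\log L_f$ is $\Lambda-\dot\Lambda\diag(\ph-\bp)$, so the
unconditional observed information is
\[
J_{\bS,\bN}(\ph)=\Lambda(\ph).
\]

\subsection{Conditional Information}

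Let $L_c(\bp;\bs)=P_{\bp}\{\bS=\bs\mid\bN=\bn\}$, and let $\bG(\bp;\bs)$ and
$\dot\bG(\bp;\bs)$ be the gradient and Hessian of $\log L_c$ in $\bp$. The
conditional expected and observed information are
\[
I_{\bS|\bN}(\bp)=\Var_{\bp}[\bG(\bp;\bS)\mid\bN=\bn],\qquad
J_{\bS|\bN}(\ph)=-\dot\bG(\ph;\bs).
\]
The conditional mean and variance of the estimate $\ph$ define two functions of
the parameter,
\[
\bm{h}(\bp)=\E_{\bp}[\ph\mid\bN=\bn],\qquad
V(\bp)=\Var_{\bp}[\ph\mid\bN=\bn].
\]
The conditional bias enters through the diagonal matrix
\begin{equation}\label{eq:D}
D(\bp)=-\Lambda(\bp)^{-1}\dot\Lambda(\bp)\diag\{\bm{h}(\bp)-\bp\}
=\diag\left\{\frac{1-2p_k}{p_k(1-p_k)}\,[h_k(\bp)-p_k]\right\}.
\end{equation}

\begin{theorem}[Lane, 2019, Theorem 1]\label{thm:info}
Under Condition \ref{C}, for every $\bp\in(0,1)^K$,
\begin{equation}\label{eq:I}
I_{\bS|\bN}(\bp)=\Lambda(\bp)V(\bp)\Lambda(\bp),
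\end{equation}
and for every $\bs\in\mathscr{S}$ with $\ph\in(0,1)^K$,
\begin{equation}\label{eq:J}
J_{\bS|\bN}(\ph)=I_{\bS|\bN}(\ph)-J_{\bS,\bN}(\ph)D(\ph).
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:info}. It gives the conditional Hessian at
every $\bp$, and it does not require $V$ to be nonsingular.

Two points of notation should be recorded. \citet{Lane} omits the minus sign in
the definitions of observed information, but uses it in the resulting formulas.
Also, the definition of $D$ printed with the theorem has an unclosed bracket.
Equation \eqref{eq:D} is the matrix that the original proof uses: the last step
of its Lemma 1 writes $\dot\Lambda$ times the bias as $-D\Lambda$. Section
\ref{sec:ex} confirms this reading numerically.

\subsection{Relative Information}

Let $\bm{Z}=\Lambda(\bp)^{1/2}(\ph-\bp)$ and
$R(\bp)=\Var_{\bp}[\bm{Z}\mid\bN=\bn]$, which is the relative efficiency matrix
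of \citet{Lane}. Since $R=\Lambda^{1/2}V\Lambda^{1/2}$ and $D$ is diagonal,
Theorem \ref{thm:info} can be restated as
\begin{align*}
\Lambda(\bp)^{-1/2}\,I_{\bS|\bN}(\bp)\,\Lambda(\bp)^{-1/2}&=R(\bp),\\
J_{\bS,\bN}(\ph)^{-1/2}\,J_{\bS|\bN}(\ph)\,J_{\bS,\bN}(\ph)^{-1/2}
&=R(\ph)-D(\ph).
\end{align*}
Both identities are exact for every $n$.

\subsubsection{Example}\label{sec:ex}

Take the PW rule with $n=5$ and $\bn=(3,2)$, and suppose that $\bs=(2,1)$ is
observed, so that $\ph=(2/3,1/2)$. Twelve histories have these sample sizes:
\[
\begin{array}{c|ccccc}
\text{success counts}&(0,0)&(1,0)&(1,1)&(2,1)&(2,2)\\ \hline
w&1&3&4&3&1\\
31\,L_c\text{ at }\bp=(2/3,1/2)&1&6&8&12&4
\end{array}
\]
At this parameter value $S_1$ has conditional mean $46/31$ and conditional
variance $302/961$. The $(1,1)$ entries of $\Lambda$, $\Lambda V\Lambda$ and $D$
are therefore $27/2$, $12231/1922$ and $8/31$. The $(1,1)$ entry on the right of
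\eqref{eq:J} is then $5535/1922\approx2.88$. Directly,
\[
L_c\{(p_1,1/2);(2,1)\}=\frac{3p_1^2}{1+5p_1-2p_1^2},
\]
and the negative second derivative of its logarithm at $p_1=2/3$ is
$9/2-1557/961=5535/1922$, in agreement. Reading $D$ as the bias times
$\dot\Lambda$ would instead give about $53.4$.

\section{Conditional Inference}\label{sec:inf}

\subsection{Estimation}

A conditional maximum likelihood estimate (CMLE) is a maximizer of
$L_c(\,\cdot\,;\bs)$ over $(0,1)^K$. The centering argument also gives Theorem 2
of \citet{Lane}.

\begin{theorem}\label{thm:mle}
Under Condition \ref{C}, for every $\bs\in\mathscr{S}$, a point
$\pt\in(0,1)^K$ is a CMLE if and only if $\bm{h}(\pt)=\ph$.
\end{theorem}
The proof, in Appendix \ref{app:mle}, includes the verification that a solution
is a global maximum.

\subsection{Consistency}

Theorem 3 of \citet{Lane} asserts that the CMLE is consistent whenever, in
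addition to the conditions above, $\bN/n$ has a constant limit and $\ph\to\bp$
in probability. The PW rule is a counterexample.

Let $F_k=N_k-S_k$ count the failures. Under the PW rule failures alternate
between the treatments, so $F_1-F_2\in\{0,1\}$. If $n_1,n_2\ge1$, both values
have positive probability given $\bN=\bn$. To see this, let the first failure
occur at subject $n_1$, let all later subjects before the last succeed, and vary
the last response. Hence
\[
0<\E_{\bp}[F_1-F_2\mid\bN=\bn]<1\qquad\text{for every }\bp\in(0,1)^2.
\]
A solution of $\bm{h}(\bp)=\ph$ would make this expectation equal to the observed
value, which is 0 or 1. By Theorem \ref{thm:mle}, no CMLE exists. If boundary
values of $\bp$ are admitted, any maximizer lies on the boundary and so stays a
fixed distance from the true parameter.

The additional assumptions nevertheless hold. With $q_k=1-p_k$, the variable
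$F_k-q_kN_k$ is a sum of martingale differences with total variance at most
$n/4$. Since $|F_1-F_2|\le1$, it follows that $N_1/n\to q_2/(q_1+q_2)\in(0,1)$,
and then that $\ph\to\bp$, in probability. In particular both treatments are
used with probability tending to one.

\section{Discussion}

The conditional information identities depend on the design only through the
factorization \eqref{eq:fact}. The distribution of the sample sizes can be very
complicated, but its contribution to the conditional score is the same for all
outcomes with those sample sizes. For this reason the proof never has to
examine it.

The results proved here are the finite sample ones, Theorems 1 and 2 of
\citet{Lane}. The large sample claims of that paper are separate. Its Theorem 3
needs a further hypothesis, and its Theorem 4, on the bootstrap, presupposes that
the CMLE exists. The PW example does not settle either claim for the three
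randomized designs studied there.

\appendix

\section{Proof of Theorem \ref{thm:info}}\label{app:info}

All moments below are taken under $\bp$, given $\bN=\bn$.

On $\mathscr{S}$ we have $L_c=L_f/P_{\bp}\{\bN=\bn\}$. By \eqref{eq:fact} the
denominator is a positive polynomial in $\bp$, and it does not involve $\bs$.
So \eqref{eq:score} gives
\begin{equation}\label{eq:key}
\bG(\bp;\bs)=\Lambda(\bp)\,\ph+\bm{a}(\bp),
\end{equation}
where $\bm{a}$ is a smooth function that is the same for all
$\bs\in\mathscr{S}$. Taking the variance of \eqref{eq:key} proves \eqref{eq:I}.

Now differentiate \eqref{eq:key} in $\bp$ and subtract the mean of the result.
The derivative of $\bm{a}$ cancels, leaving
\begin{equation}\label{eq:center}
\dot\bG-\E[\dot\bG]=\dot\Lambda(\bp)\diag\{\ph-\bm{h}(\bp)\}.
\end{equation}
Differentiating the finite sum $\sum_{\bs\in\mathscr{S}}L_c(\bp;\bs)=1$ once and
then twice gives
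\begin{equation}\label{eq:bart}
\E[\bG]=\bm{0},\qquad \E[\dot\bG+\bG\bG^T]=0,
\end{equation}
so that $\E[\dot\bG]=-I_{\bS|\bN}(\bp)$. Finally, set $\bp$ equal to the observed
$\ph$ in \eqref{eq:center}. The left side becomes
$I_{\bS|\bN}(\ph)-J_{\bS|\bN}(\ph)$. By \eqref{eq:D} the right side becomes
$\Lambda(\ph)D(\ph)=J_{\bS,\bN}(\ph)D(\ph)$. This is \eqref{eq:J}.
\hfill$\square$

\section{Proof of Theorem \ref{thm:mle}}\label{app:mle}

Subtracting from \eqref{eq:key} its mean, which is zero by \eqref{eq:bart}, gives
$\bG=\Lambda(\bp)\{\ph-\bm{h}(\bp)\}$. A maximizer therefore satisfies
$\bm{h}(\pt)=\ph$.

Conversely, suppose that $\bm{h}(\pt)=\ph$, that is,
$\E_{\pt}[\bS\mid\bN=\bn]=\bs$. For any $\bp\in(0,1)^K$ put
$t_k=\logit p_k-\logit\tilde p_k$ and $C=L_c(\bp;\bs)/L_c(\pt;\bs)$. By
\eqref{eq:fact},
\[
L_c(\bp;\bm{u})=C\,L_c(\pt;\bm{u})\,e^{\bm{t}^T(\bm{u}-\bs)}
\qquad\text{for all }\bm{u}\in\mathscr{S}.
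\]
Summing over $\bm{u}$ and using $e^x\ge1+x$ gives
$1=C\,\E_{\pt}[e^{\bm{t}^T(\bS-\bs)}\mid\bN=\bn]\ge C$. Thus $\pt$ is a global
maximizer. \hfill$\square$

\end{document}
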